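# Assembling Circulant Sketches: Sharp Thresholds for Exact Jaccard Recovery from CMinHash

Claude

*Autonomous unpublished manuscript*

## Abstract

CMinHash replaces the $K$ permutations of MinHash by circulant shifts of one permutation. When $K$ is small relative to the universe size $D$, the usual estimators of the two schemes have almost the same variance. We show that the sketches themselves carry very different amounts of information. We ask how many hash values determine the Jaccard similarity *exactly* when the permutations are unknown. For sets whose union has about $n=D^{\beta}$ elements, MinHash needs order $n^2$ values, and so does CMinHash for $\beta<1/3$. For $1/3<\beta<1/2$, CMinHash has a sharp threshold at $(D/n)\ln(n^3/D)$. For $1/2<\beta<1$, it has a sharp threshold at $\gamma(\beta)\,n\ln D$, with $\gamma$ explicit. Once $\beta>1/(3-\zeta(2))\approx0.738$, CMinHash with unknown permutations needs fewer values than MinHash with known permutations.

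## 1 Introduction

Let $\mathcal S_1,\mathcal S_2$ be nonempty subsets of a universe of size $D$, which we identify with $\mathbb Z_D$. Write $f_1,f_2$ for their sizes, $a$ for the size of their intersection and $f$ for the size of their union. Their Jaccard similarity is $J=a/f$. MinHash [3] stores the minimum of each set under $K$ independent permutations, and estimates $J$ by the fraction of minima that agree. Three lines of later work concern us.

**Reusing randomness:** CMinHash [12] shuffles the universe by a permutation $\sigma$, and then uses $K$ circulant shifts of a second permutation $\pi$.

**Better estimators from the same sketch:** The joint estimator of Ertl [5] uses more of the hash values than their collisions. The Minner estimators [1] use full knowledge of one of the sets. These improve the constant in a variance of order $1/K$.

**What a sketch reveals:** The permutations can be treated as a secret key. The privacy of MinHash protocols is studied in [13], and attacks on systems built on MinHash appear in [16].

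Our question involves all three. *Given two CMinHash sketches but not the permutations, how large must $K$ be before we can find $J$ with no error at all?*

### 1.1 Related Work

The collision estimator of MinHash has variance $J(1-J)/K$. Li and Li [12] found that circulant shifts lower this variance. Kang, Hood and Wong [10] corrected and simplified the analysis by reading a permutation as an order of draws. Their Theorem 2 shows that the variance is multiplied by roughly $1-K/(2D)$, so the gain vanishes when $K=o(D)$. All our CMinHash thresholds lie in this range. We know of no earlier work on exact recovery from CMinHash, or on lower bounds for arbitrary estimators based on it.

We use the draw order of [10] to turn a sketch into a shotgun sequencing experiment. Coverage and merging by overlaps were analyzed by Lander and Waterman [11] and by Motahari, Bresler and Tse [14]. Reads with erasures are treated in [15]. Rearrangements that preserve the subwords of a string are the classical obstruction to sequencing [17, 2], and we use one in Lemma 3. These results do not apply directly here. Our string is sparse, our erasures are caused by earlier reads, and we want a count, which can be easier to find than the string.

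### 1.2 Our Contributions And Paper Organization

The table gives the threshold for $K$ when the union has about $n=D^{\beta+o(1)}$ elements. Here $\beta_c=1/(3-\zeta(2))$.

| Range | MinHash | CMinHash |
|---|---|---|
| $0<\beta<1/3$ | order $n^2$ | order $n^2$ |
| $1/3<\beta<1/2$ | order $n^2$ | $(D/n)\ln(n^3/D)$ |
| $1/2<\beta\le\beta_c$ | order $n^2$ | $n\ln n$ |
| $\beta_c<\beta<1$ | order $n^2$ | $\gamma(\beta)\,n\ln D$, with $\gamma(\beta)<\beta$ |

**Contribution One:** We give polynomial time decoders that recover $(a,f_1,f_2)$ from the hash values alone. For $\beta>1/2$ they recover the sets, up to a relabeling of the universe.

**Contribution Two:** We prove matching lower bounds for all decoders. In the last three rows, the CMinHash bounds match in the leading constant.

**Contribution Three:** We show that for $\beta>\beta_c$, circulant shifts beat the coupon collector bound $n\ln n$. Independent permutations are subject to this bound even when they are known.

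Section 2 describes the sketch as a collection of reads. Section 3 states the thresholds, and Section 4 discusses them. The longer proofs are in the appendices.

## 2 The CMinHash Sketch in Detail

Let $\sigma$ be a uniform permutation of $\mathbb Z_D$, and let $\pi:\mathbb Z_D\to[D]$ be an independent uniform bijection. For $K\le D$, the sketch of $\mathcal S_i$ is
$$h_t(\mathcal S_i)=\min_{s\in\sigma(\mathcal S_i)}\pi(s-t),\qquad t\in[K].$$
Throughout, $\beta\in(0,1)$ is fixed, $D\to\infty$, and $n=D^{\beta+o(1)}$ is an integer. We write
$$\rho=n/D,\qquad \mu=\rho K,\qquad \ell=\ln D,$$
and "whp" means with probability $1-o(1)$.

**Definition 1.** Let $\mathcal P_n$ be the class of pairs with $|f-n|\le n^{2/3}$. A *decoder* knows $D,n,\beta$ and the two sketches, but not the permutations.

- $K$ *suffices* if some decoder outputs $(a,f_1,f_2)$ whp, uniformly over $\mathcal P_n$.
- $K$ *fails* if, for every decoder, there is a pair in $\mathcal P_n$ on which it outputs $J$ with probability $o(1)$.

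A decoder can ignore coordinates, so both notions are monotone in $K$.

Put $S=\sigma(\mathcal S_1\cup\mathcal S_2)$, a uniform $f$-subset of $\mathbb Z_D$. Each point of $S$ has one of three *types*: it lies in both sets, only the first, or only the second. The $j$th *draw* is $x_j=\pi^{-1}(j)$. Then
$$h_t:=\min\{h_t(\mathcal S_1),h_t(\mathcal S_2)\}=\min\{j:x_j+t\in S\}.$$
We call $x_{h_t}+t$ the *winner* of shift $t$. The decoder learns its type by comparing the two hash values, but does not learn its position.

**Definition 2.** The *open shifts* at draw $j$ are $R_j=\{t:h_t\ge j\}$. The $j$th *read* is
$$L_j=\{t:h_t=j\}=R_j\cap(S-x_j).$$

Both sets are visible to the decoder. A read is a window of $S$ of length $K$, taken at an unknown place, with the positions outside $R_j$ erased. For example, let $D=16$ and $S=\{1,4,6,11\}$, with draws $0,3,15$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
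|---|---|---|---|---|---|---|---|---|
| $h_t$ | 1 | 3 | 2 | 1 | 3 | 1 | 3 | 2 |
| winner (hidden) | 1 | 1 | 6 | 4 | 4 | 6 | 6 | 11 |

The relation $L_3=L_1+1$ reflects that these two reads have the same winners. Independent permutations leave no such trace.

A *pattern* is a set $P$ of nonnegative integers containing $0$. Fix a type $\lambda$, a number of draws $N<D$, and a set $T$ with $T+P\subseteq[K]$. Define
$$f_\lambda(P)=\#\{s\in S\text{ of type }\lambda:\ s+P\subseteq S\},$$
$$C(P)=\sum_{j\le N}\#\{t\in T:\ t+P\subseteq L_j,\ \text{the winner of }t\text{ has type }\lambda\},$$
$$\Lambda(P)=\sum_{j\le N}\frac{\#\{t\in T:\ t+P\subseteq R_j\}}{D-j+1}.$$
The decoder can compute $C$ and $\Lambda$. It wants the three numbers $f_\lambda=f_\lambda(\{0\})$.

**Lemma 1.** *Given $\sigma$, the quantity $C(P)-f_\lambda(P)\Lambda(P)$ is a martingale in $N$.*

*Proof.* Condition on the first $j-1$ draws, and let $t+P\subseteq R_j$. The shift $t$ is counted at draw $j$ exactly when $x_j=s-t$ for one of the $f_\lambda(P)$ points $s$. None of these sites has been drawn, because $t\in R_j$. So the probability is $f_\lambda(P)/(D-j+1)$. ∎

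**Lemma 2.** *Let $r\ge1$ and $W\le D$. With probability at least $1-D^2(Wf^2/D^2)^r$, we have $|I\cap S\cap(S-d)|<3r$ for every $d\ne0$ and every interval $I$ of length $W$.*

*Proof.* A pair $\{s,s+d\}$ meets the pairs of at most two other values of $s$. Hence $3r$ points of $S\cap(S-d)$ give $r$ disjoint pairs inside $S$. There are at most $D^2W^r$ choices of $d$, $I$ and these pairs. Each choice lies in $S$ with probability at most $(f/D)^{2r}$. ∎

## 3 Applying Assembly To Exact Recovery

### 3.1 The baseline

An estimate with relative error $K^{-1/2}$ can be rounded to the truth once $K\gg n^2$. When there is nothing to assemble, this is optimal.

**Theorem 1.** *Consider MinHash with any $\beta\in(0,1)$, or CMinHash with $\beta<1/3$. Then $K$ suffices if $K/n^2\to\infty$, and fails if $K/n^2\to0$.*

The proof is in Appendix A.

### 3.2 Counting from short reads

For $1/3<\beta<1/2$, the reads near the threshold contain $O(\ell)$ points. Patterns with at least two points occur only $O(1)$ times in $S$, so their counts can be found by rounding. These counts account for all short gaps of $S$. Only the few long gaps remain to be estimated.

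For the lower bound we use the *random nested pair*. Each element independently lies in both sets (letter $O$) with probability $\rho/2$, lies only in $\mathcal S_1$ (letter $\times$) with probability $\rho/2$, and is otherwise blank. Whp this pair is in $\mathcal P_n$ and has $J=1/2+o(1)$. So $K$ fails if every decoder has average success probability $o(1)$ on it.

After $\sigma$ is applied, the letters form an i.i.d. cyclic string. Its *spectrum* $\mathcal M$ is the multiset of its $D$ subwords of length $K$, viewed as an integer vector. Let $e$ be the blank word of length $K$. Let $\mathcal A$ consist of the $K$ words with one $\times$ and $K-1$ blanks. Adding an isolated $\times$ to the string changes the spectrum by $\Delta=\mathcal A-Ke$.

**Lemma 3.** *Let $1/3<\beta<1/2$, $\varepsilon\in(0,1)$, and $K=\lfloor(1-\varepsilon)(D/n)\ln(n^3/D)\rfloor$. Then the laws of $\mathcal M$ and $\mathcal M+\Delta$ have total variation distance $o(1)$.*

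The lemma holds even when a typical string has no isolated point. The extra point is absorbed by rearranging the string.

**Theorem 2.** *Let $1/3<\beta<1/2$, fix $\varepsilon\in(0,1)$, and put $K^*=(D/n)\ln(n^3/D)$. For CMinHash, $K\ge(1+\varepsilon)K^*$ suffices and $K\le(1-\varepsilon)K^*$ fails.*

Both proofs are in Appendix B.

### 3.3 Assembling long reads

For $\beta>1/2$ the reads are long enough to be joined, and the difficulty is to see every point. Define
$$H(\theta)=\int_0^\infty\big(1-(1-e^{-u})^\theta\big)\,du=\sum_{i\ge1}\Big(\frac1i-\frac1{i+\theta}\Big),$$
$$\gamma(\beta)=\min_{0<\theta\le1}\frac{1-\beta+\theta(2\beta-1)}{H(\theta)}.$$

**Lemma 4.** *We have $\gamma(\beta)=\beta$ for $1/2<\beta\le\beta_c$, and $\gamma(\beta)<\beta$ for $\beta>\beta_c$. Also $\gamma(\beta)\to1/\zeta(2)$ as $\beta\to1$.*

*Proof.* The function $H$ is strictly concave, with $H(0)=0$, $H(1)=1$, $H'(0)=\zeta(2)$ and $H'(1)=\zeta(2)-1$. The convex function $1-\beta+\theta(2\beta-1)-\beta H(\theta)$ vanishes at $\theta=1$. It is nonnegative on $[0,1]$ exactly when its derivative at $1$ is nonpositive, that is, when $\beta\le\beta_c$. The limit follows from $\inf_\theta\theta/H(\theta)=1/H'(0)$. ∎

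**Theorem 3.** *Let $1/2<\beta<1$, fix $\varepsilon\in(0,1)$, and put $K^*=\gamma(\beta)\,n\ln D$.*

1. *For CMinHash, $K\ge(1+\varepsilon)K^*$ suffices. Whp the decoder outputs the set $S-x_1$ and the type of each of its points.*
2. *For CMinHash, $K\le(1-\varepsilon)K^*$ fails, even if the decoder is given $\sigma$ and $\pi$.*
3. *For MinHash, $K\le(1-\varepsilon)n\ln n$ fails, even if the decoder is given all the permutations.*

The proof is in Appendix C. The intuition for the change at $\beta_c$ is that nearby points are covered by the same reads, so they tend to be missed together. There are only about $D/K$ separate regions on the circle. For $\beta>\beta_c$, the expected number of missed points is dominated by regions with such poor coverage that typically none exists.

## 4 Discussion and Conclusion

At the thresholds of Theorems 2 and 3, with $J$ bounded away from $0$ and $1$, the collision estimator still has variance $(1-o(1))J(1-J)/K$ by [10]. The same sketches already determine $J$. The information that this estimator discards lies in ties between different coordinates of a sketch.

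The results also bear on secret permutations. Apply Theorem 3 to the pair $(\mathcal S,\mathcal S)$ for each set $\mathcal S$ in a collection of sets of size $n\pm n^{2/3}$. Each output is whp $\sigma(\mathcal S)-x_1$, with the same $\sigma$ and $x_1$. Thus the sketches disclose a $1-o(1)$ fraction of the collection in expectation, up to one common relabeling of the universe.

**Limitations:** All thresholds exceed $n$, so exact recovery is not a form of compression. The results are asymptotic, and they omit the boundary cases $\beta=1/3$ and $\beta=1/2$. The lower bounds concern the worst pair in $\mathcal P_n$, for decoders that are not told $f_1$ and $f_2$.

## A Appendix: Tools and the Baseline

### A.1 Standard inequalities

We use the following results.

- **Hoeffding [9].** The moment generating function of a hypergeometric variable is at most that of the corresponding binomial, so Chernoff bounds apply to it.
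- **Freedman [6].** If a martingale starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$, then $\mathbb P(|M|\ge y)\le2\exp(-y^2/(2v+2by/3))$.
- **Read-$k$ bound [8].** Suppose $r$ indicators are functions of independent variables, and each variable affects at most $k$ of them. Then their sum deviates from its mean by $\delta r$ or more with probability at most $2e^{-2\delta^2r/k}$.

By the first of these and a union bound, whp every interval of length $K$ contains at most
$$m=\lceil6\mu+3\ell\rceil\tag{1}$$
points of $S$.

### A.2 Proof of Theorem 1

**Upper bound.** We may assume $K\le n^2\ell$. Take $P=\{0\}$, $T=[K]$ and $N=\lfloor D/(2n)\rfloor$. For this pattern, Lemma 1 also holds for MinHash, by conditioning on the first $j-1$ draws of every permutation.

For MinHash the shifts are conditionally independent, so the martingale has variance at most $K$. For CMinHash we have $\mu\le D^{3\beta-1+o(1)}$. The probability that some interval of length $K$ holds $r$ points is at most $f(2\mu)^{r-1}$, which is $o(1)$ for a large constant $r$. For all other $S$ the reads have size $O(1)$, and the martingale has variance $O(K)$.

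In both cases $C-f_\lambda\Lambda=O_{\mathbb P}(\sqrt K)$. Also $f\Lambda\le fNK/(D-N)=(1/2+o(1))K$. Summing over the types shows that whp $|R_{N+1}|\ge K/3$, and so $\Lambda\ge K/(7n)$. Hence $C/\Lambda=f_\lambda+O_{\mathbb P}(n/\sqrt K)$, and rounding succeeds.

**Lower bound.** Take $\mathcal S_2\subset\mathcal S_1$ with $f=n$ and $a=n/2+O(1)$. We compare $a$ with $a+1$ by adding a uniform point of $\mathcal S_1\setminus\mathcal S_2$ to $\mathcal S_2$.

For CMinHash, let $S^\circ$ be the set of points of $S$ with no other point within distance $K$. Since $\mu\to0$, whp $i:=|S^\circ|=(1-o(1))n$ and the added point lies in $S^\circ$. For MinHash, let $S^\circ$ be the whole union. Condition on the positions of the sets. The second set then has $b$ or $b+1$ points in $S^\circ$, where $b=(1/2+o(1))n$.

Reveal the hash values of all points outside $S^\circ$. For each $t$, also reveal the unordered set of hash values on $S^\circ$. In CMinHash, the sites $s-t$ with $s\in S^\circ$ and $t\in[K]$ are distinct, and no other point uses them. So in both schemes the $K$ orderings of $S^\circ$ remain independent and uniform.

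The sketches are functions of the revealed data and the Minner counts $g_t$. Here $g_t$ is the number of points of $S^\circ$ that precede all its points from the second set in ordering $t$. We have
$$\mathbb P_b(g)=\binom{i-g-1}{b-1}\Big/\binom ib,\qquad \frac{\mathbb P_{b+1}(g)}{\mathbb P_b(g)}=\frac{(b+1)(i-b-g)}{b(i-b)}.$$
By Lemma 5 of [10], $\operatorname{Var}_b(g)=b(i-b)(i+1)/((b+1)^2(b+2))$. Therefore
$$\chi^2(\mathbb P_{b+1}\|\mathbb P_b)=\frac{i+1}{b(b+2)(i-b)}=O(n^{-2}).$$
For $K=o(n^2)$, the two laws of the sketches are thus within $o(1)$ in total variation. The same holds for any fixed number $r$ of consecutive values of $a$. These have distinct values of $J$, so one of them has success probability at most $1/r+o(1)$. Since $r$ is arbitrary, $K$ fails. ∎

## B Appendix: Short Reads

### B.1 Proof of the upper bound in Theorem 2

Take $K=\lceil(1+\varepsilon)K^*\rceil$. Then $\mu$ and $m$ are $\Theta(\ell)$, and $e^{-\mu}=D^{-(1+\varepsilon)(3\beta-1)+o(1)}$. Call $S$ *regular* if (1) holds and $|S\cap(S-d)|\le r_0$ for all $d\neq0$. By Lemma 2 with $W=D$, the set $S$ is whp regular for a suitable constant $r_0$.

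Fix $\eta\in(0,1/3)$ with $(1-\eta)(1+\varepsilon)>1$. Set
$$T=\{1,\dots,\lceil\eta K\rceil\},\qquad G=K-|T|,\qquad N=\lfloor\eta K/(2m^2)\rfloor,$$
and use the patterns $P\subseteq\{0,\dots,G\}$. For regular $S$, at most $Nm$ shifts close during the first $N$ draws. So for $|P|\le m$,
$$\frac{\eta NK}{2D}\le\Lambda(P)\le\frac{2NK}{D},\qquad\text{where }\frac{NK}D=D^{1-2\beta+o(1)}.\tag{2}$$

**Step One: patterns with at least two points.** Let $\hat f(P)=0$ if $C(P)=0$. Otherwise let $\hat f(P)$ be the integer nearest to $C(P)/\Lambda(P)$. If $f_\lambda(P)=0$, this is correct.

At most $f2^m=D^{O(1)}$ patterns have $f_\lambda(P)>0$. Those with $|P|\ge2$ satisfy $|P|\le m$ and $f_\lambda(P)\le r_0$. Their martingales have increments bounded by $m$ and total conditional variance at most $2mr_0NK/D$. By Freedman's inequality and (2), each rounding errs with probability at most $\exp(-D^{1-2\beta-o(1)})$. So whp all of them are correct.

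**Step Two: the pattern $\{0\}$.** Put
$$Y=\sum_P(-1)^{|P|-1}C(P).$$
By inclusion-exclusion, $Y$ counts the pairs $(j,t)$ such that $j\le N$, the shift $t\in T\cap L_j$ has a winner of type $\lambda$, and $L_j\cap(t,t+G]=\emptyset$. Since $|T|\le G$, each read contributes at most one pair. The martingale
$$M=Y-\sum_P(-1)^{|P|-1}f_\lambda(P)\Lambda(P)$$
therefore satisfies $\mathbb E(M^2\mid\sigma)\le\mathbb E(Y\mid\sigma)$.

The decoder rounds
$$\frac1{\Lambda(\{0\})}\Big(Y+\sum_{|P|\ge2}(-1)^{|P|}\hat f(P)\Lambda(P)\Big).$$
If Step One succeeds, this equals $f_\lambda+M/\Lambda(\{0\})$. Only the patterns seen in reads are needed, so the time is polynomial in $D$ for regular $S$.

It remains to bound $\mathbb E Y$. Fix a regular $S$, and put $k_s=|S\cap(s,s+G]|$ for $s\in S$. Suppose $x_j=s-t$, an event of probability $1/D$. The pair $(j,t)$ is counted only if all $k_s$ points $s'$ are erased from the read. This means that an earlier draw lies in each of the sets $S-(t+s'-s)$.

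These sets have size $f$, and any two share at most $r_0$ sites. Some earlier draw lies in two of them with probability $O(m^2N/D)=O(K/D)$. They are hit by distinct draws with probability at most $(2N\rho)^{k_s}$. Now $2N\rho=o(1)$. Averaging over $S$, Hoeffding's comparison gives
$$\mathbb E\sum_{s\in S}(2N\rho)^{k_s}\le f\exp\Big(-(1-2N\rho)\frac{(f-1)G}{D-1}\Big)=fe^{-(1-\eta+o(1))\mu}.$$
Summing over $j$ and $t$, and using (2),
$$\mathbb E\Big[\frac{M^2}{\Lambda(\{0\})^2};\ S\text{ regular}\Big]\le D^{3\beta-1+o(1)}\Big(e^{-(1-\eta)\mu}+\frac KD\Big).$$
The first term tends to zero by the choice of $\eta$. The second is $D^{2\beta-1+o(1)}=o(1)$. So whp the rounding is correct for each of the three types. ∎

### B.2 Proof of Lemma 3

Put $q=e^{-(1+\varepsilon)\mu}$, so that $q\ge(D/n^3)^{1-\varepsilon^2}$. Then
$$nq\ge D^{1-2\beta-o(1)},\qquad \frac K{n^2q}\le D^{-\varepsilon^2(3\beta-1)+o(1)}.\tag{3}$$
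We write $\approx$ for total variation distance $o(1)$.

**Step One: counting thin words.** Call a word $u$ *thin* if its length is between $K-1$ and $(1+\varepsilon)K$, and it has no $O$ and at most one $\times$. Let $p(u)$ be its probability under i.i.d. letters. Then $p(u)\ge\rho q/3$ if $u$ has a $\times$, and $p(u)\ge q/2$ if $u$ is blank. We need two facts.

(a) *In an i.i.d. linear or cyclic string of length $(1+o(1))D$, whp $u$ occurs $(1+o(1))Dp(u)$ times.*

An occurrence overlaps those at fewer than $4K$ other offsets. If $u$ has a $\times$, a second occurrence needs a $\times$ outside the first. So the variance is at most $1+4\mu$ times the mean. If $u$ is blank, it is at most $1+4K$ times the mean. In both cases (3) and Chebyshev's inequality give the claim.

(b) *In any string, only $o(Dp(u))$ occurrences meet a given stretch of $O(K)$ letters.*

For blank $u$ there are $O(K)$ such occurrences. Otherwise $u$ has at least $K/2-1$ blanks on one side of its $\times$, and there are $O(1)$.

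**Step Two: appending a thin word.** Let $v_0$ be the blank word of length $K-1$. For a thin word $v$ of length $K-1$, consider an i.i.d. linear string of length $r+K-1$, conditioned to begin with $v_0$ and end with $v$. Let $Q(r,v)$ be the law of the multiset of its $r$ subwords of length $K$.

Let $u$ be a thin word of length $K-1+r'$, whose first and last $K-1$ letters are $v$ and $v'$. Write $\operatorname{sp}(u)$ for the multiset of its $r'$ subwords of length $K$. We claim that for $D-K\le r\le D$,
$$Q(r,v)+\operatorname{sp}(u)\approx Q(r+r',v').\tag{4}$$

Take the string defining the right side, and let $E$ be the event that it ends with $u$. The left side of (4) is the law of its spectrum given $E$. Also $\mathbb P(E)=p(u)/p(v')$.

Write the string as $\alpha wv'$, where $\alpha$ is the part before the first occurrence of $v'$. By (a) and (b), whp $|w|\ge2K$, and then $w$ begins with $v'$. Replace $w$ by any cyclic rotation of $w$ that also begins with $v'$. This preserves the prefix $\alpha v'$, the probability of the string, and its spectrum.

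Let $\mathcal H$ record $\alpha$ and the rotation class of $w$. If $|w|<2K$, let it record the whole string. Then $\mathcal H$ determines the spectrum, and when $|w|\ge2K$,
$$\mathbb P(E\mid\mathcal H)=\frac{\#\{\text{cyclic occurrences of }u\text{ in }w\}}{\#\{\text{cyclic occurrences of }v'\text{ in }w\}}.$$

Every occurrence of $u$ ends in $v'$, so neither word occurs inside $\alpha$. These two counts therefore differ from the counts in the unconditioned middle of the string only through occurrences near the ends of $w$. By (a) and (b), $\mathbb P(E\mid\mathcal H)/\mathbb P(E)\to1$ in probability. This ratio is nonnegative with mean $1$, so it also converges in $L^1$. Hence conditioning on $E$ changes the law of $\mathcal H$ by $o(1)$, which proves (4).

**Step Three: adding a point.** The word $v_0{\times}v_0$ has spectrum $\mathcal A$. Cut it into $O(1/\varepsilon)$ thin words, with consecutive words overlapping in $K-1$ letters. Do the same for the blank word of length $2K-1$, whose spectrum is $Ke$. Repeated use of (4) gives
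$$Q(D-K,v_0)+\mathcal A\ \approx\ Q(D,v_0)\ \approx\ Q(D-K,v_0)+Ke.$$
Thus $Q(D,v_0)+\Delta\approx Q(D,v_0)$.

Finally, $Q(D,v_0)$ is the law of $\mathcal M$ given that $v_0$ occurs at a fixed place in the cyclic string. This conditioning weights each rotation class by its number of occurrences of $v_0$, divided by $Dp(v_0)$. By (a), this weight tends to $1$ in probability, and hence in $L^1$. So $Q(D,v_0)$ is within $o(1)$ of the law of $\mathcal M$. ∎

### B.3 Proof of the lower bound in Theorem 2

Take $K$ as in Lemma 3, and use the random nested pair. The sketches can be generated from $\mathcal M$ alone, by listing its words in uniform random order. Then $h_t(\mathcal S_1)$ is the index of the first word whose $t$th letter is not blank, and $h_t(\mathcal S_2)$ is the index of the first word whose $t$th letter is $O$. The numbers $a$ and $f$ are found by counting first letters. Adding $\Delta$ changes $(a,f)$ to $(a,f+1)$.

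Each word of $\mathcal A$ is a subword of one of the thin words in Step Three. So by (a), whp every word of $\mathcal A$ has multiplicity at least $nq/4$ in $\mathcal M$. Also whp $e$ has multiplicity at least $Dq/4$, and $a\ge n/3$. Fix such an $\mathcal M$.

Let $N=\lceil6\ell/\rho\rceil$. Under either $\mathcal M$ or $\mathcal M+\Delta$, the first $N$ words determine the sketches except with probability at most $K(1-a/D)^N=o(1)$. We compare the laws of these $N$ words.

Suppose $r$ words of $\mathcal M$ remain, including $b_t$ copies of the $t$th word of $\mathcal A$ and $b_e$ copies of $e$. After the same history, the $\chi^2$ divergence of the next draw under $\mathcal M$ from the next draw under $\mathcal M+\Delta$ is
$$\frac1r\Big(\sum_{t=1}^K\frac1{b_t+1}+\frac{K^2}{b_e-K}\Big).$$
By (3), $N+K=o(Dq)$, so $b_e-K\ge Dq/5$. If the $t$th word has initial multiplicity $n_t$, Vandermonde's identity gives
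$$\mathbb E\frac1{b_t+1}\le\frac{D+1}{(n_t+1)(r+1)}=O\Big(\frac1{nq}\Big).$$
By the chain rule and (3), the Kullback-Leibler divergence for the $N$ draws is
$$O\Big(\frac ND\Big(\frac K{nq}+\frac{K^2}{Dq}\Big)\Big)=O\Big(\frac{\ell^2K}{n^2q}\Big)=o(1).$$

Pinsker's inequality and Lemma 3 now give
$$(\text{sketches},a,f+1)\approx(\text{sketches},a,f).$$
Hence, for each fixed $i$, any decoder outputs $a/(f+i)$ with the same probability as $a/f$, up to $o(1)$. These events are disjoint for distinct $i$ when $a>0$. So the success probability is $o(1)$. ∎

## C Appendix: Long Reads

### C.1 Setup

Let $K=(c+o(1))n\ell$ for a constant $c>0$. Then $m=D^{2\beta-1+o(1)}$ and $K/m=D^{1-\beta+o(1)}$. Put
$$W=\lceil\ell^{15}/\rho\rceil=o(K),\qquad k=3\lceil3/(1-\beta)\rceil,\qquad\delta=\ell^{-14}.$$
By Lemma 2 and Chernoff bounds, whp (1) holds, and every interval $I$ of length $W$ satisfies
$$|S\cap I|\ge\ell^{15}/2,\qquad |I\cap S\cap(S-d)|<k\quad\text{for all }d\ne0.\tag{5}$$
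Fix such an $S$. Summing (5) over intervals gives $|S\cap(S-d)|=O(f\ell^{-15})$.

Give each site an independent Poisson clock of rate $1/f$, and let $\pi$ order the sites by their first rings. Let $R(u)$ be the set of shifts $t$ such that no site of $S-t$ has rung before time $u$. A ring at site $x$ and time $u$ *inspects* the sites $x+R(u)$. Repeated rings inspect nothing new. A point of $S$ is inspected exactly when it wins a shift.

Let $\mathcal G$ be the event that $R(2\ell)=\emptyset$ and that, for all $u\le2\ell$ and $d\neq0$,
$$\big||R(u)|-Ke^{-u}\big|\le\delta K,\qquad |R(u)\cap(R(u)+d)|\le K(e^{-2u}+\delta).\tag{6}$$
This event holds whp. Indeed, one shift is open with probability $e^{-u}$, so $\mathbb E|R(2\ell)|=K/D^2$. Two given shifts are both open with probability $e^{-2u}+O(\ell^{-15})$. The two counts in (6) are read-$m$ and read-$2m$ sums. Apply the read-$k$ bound on a grid of times with spacing $\delta/8$, and use monotonicity between grid points.

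A *block* is an interval $B$ of length $\lfloor\delta K\rfloor$. Only rings in $X_B=B-[K]$ can inspect it, and we call these rings *local*. We have $K\le|X_B|\le(1+\delta)K$. The local ring times $u_1<u_2<\cdots$ form a Poisson process of rate $\nu=(c+o(1))\ell$.

Condition on all ring times and on which rings are local. Given the past, a local ring is then uniform on $X_B$. It inspects any given site of $B$ with probability $|R(u)|/|X_B|$. While (6) holds, this is within $2\delta$ of $e^{-u}$.

Let $\theta$ be a minimizer in the definition of $\gamma=\gamma(\beta)$.

### C.2 Proof of Theorem 3, Part 1

Let $c>\gamma$. Choose a constant $u_0>3/c$ such that
$$c\int_0^{u_0}\big(1-(1-e^{-u})^\theta\big)\,du>1-\beta+\theta(2\beta-1).\tag{7}$$
Call a site, and its read, *early* if it rings before time $u_0$.

**Step One: early reads contain every point.** Fix a block, and put $\Pi=\prod_{u_i<u_0}(1-e^{-u_i}+2\delta)$. Under the conditioning above, the probability that $\mathcal G$ holds and some point of $S\cap B$ is not inspected before $u_0$ is at most
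$$\min(1,m\Pi)\le m^\theta\Pi^\theta.$$
This is Gallager's fractional form of the union bound [7]. For a Poisson process,
$$\mathbb E\,\Pi^\theta=\exp\Big(-\nu\int_0^{u_0}\big(1-(1-e^{-u}+2\delta)^\theta\big)\,du\Big).$$
The circle is covered by $D^{1-\beta+o(1)}$ blocks. By (7), the sum of these bounds over the blocks is $o(1)$.

**Step Two: the decoder.** Join reads $i$ and $j$ with offset $d$ if there is a set $P$ of $k$ shifts, within an interval of length $W$, such that $P\subseteq L_i$ and $P+d\subseteq L_j$. All joins can be found by sorting the $K^2$ pairs of shifts.

For a join, both $x_i+P$ and $x_j+d+P$ lie in $S$. By (5), this forces $x_j=x_i-d$. The decoder therefore learns $x_j-x_1$ for every read in the component of read 1. It outputs the union of the sets $L_j+x_j-x_1$ over this component, with their types. The output is a subset of $S-x_1$. By Step One, it is enough to show that all early reads lie in one component.

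**Step Three: early reads are connected.** Since $cu_0>3$, whp every interval of length $\lfloor K/2\rfloor$ contains an early site. So it suffices to join the reads of any two early sites at distance at most $K/2$.

Fix sites $x\ne y$ at such a distance, and an interval $I\subseteq(x+[K])\cap(y+[K])$ of length $W$. Call $s\in S\cap I$ *clear* if
$$(S-s+x)\cup(S-s+y)$$
contains no early site other than $x$ and $y$. Each $s$ is clear with probability at least $e^{-2u_0}$. By (5), these indicators form a read-$2k$ family of size at least $\ell^{15}/2$. So at least $3k$ points are clear, except with probability $e^{-\Omega(\ell^{15})}$. Whp this holds for all pairs $x,y$ at once.

By (5), fewer than $2k$ points satisfy $y\in S-s+x$ or $x\in S-s+y$. Discard them. If $x$ and $y$ are early, then for each remaining clear point $s$, the only early site of $S-(s-x)$ is $x$. So the shift $s-x$ belongs to the read of $x$, and likewise $s-y$ belongs to the read of $y$. There are at least $k$ such points, so the two reads are joined. ∎

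### C.3 Proof of Theorem 3, Parts 2 and 3

Let $c<\gamma$, and let $U$ be the set of sites that are never inspected. We first show that $\rho|U|\to\infty$ in probability. As in the random energy model [4], we count the blocks at one well chosen level of coverage.

Put $z=H'(\theta)$ and $\kappa=H(\theta)-\theta z>0$. Minimality of $\theta$ gives $\gamma z\ge2\beta-1$, with equality if $\theta<1$. Hence $\gamma\kappa\le1-\beta$, again with equality if $\theta<1$. If $\theta=1$, then $\kappa+z=1$ and $\gamma=\beta$. In both cases $\gamma(\kappa+z)=\beta$, and so
$$c\kappa<1-\beta,\qquad c(\kappa+z)<\beta.\tag{8}$$

**Step One: poorly covered blocks.** Choose $D^{1-\beta+o(1)}$ blocks with disjoint sets $X_B$. For each of them, let
$$Z_B=-\sum_i\ln(1-e^{-u_i}).$$
This is the value at time $\nu$ of a process with stationary independent increments, and $\mathbb Ee^{-yZ_B}=e^{-\nu H(y)}$. Its Cramér rate at $z$ is $\sup_{y\ge0}(H(y)-yz)=\kappa$. Cramér's theorem gives $\mathbb P(Z_B\le z\nu)\ge e^{-(\kappa+o(1))\nu}$.

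Call $B$ *quiet* if $Z_B\le z\nu$, no local ring occurs before time $1/\ell$, and at most $\ell^3$ occur before time $2\ell$. Deleting rings decreases $Z_B$, so imposing the second condition costs at most the constant factor $e^{-\nu/\ell}$. The third fails with probability $e^{-\Omega(\ell^3)}$. The blocks are therefore quiet independently, each with probability at least $D^{-c\kappa-o(1)}$. By (8), whp at least $D^{1-\beta-c\kappa-o(1)}$ blocks are quiet.

**Step Two: uninspected sites in a quiet block.** Condition on all ring times and on which $X_B$, if any, contains each ring. Fix a quiet block. Let $V\subseteq B$ be its set of uninspected sites just before a local ring at time $u$.

Suppose (6) holds at time $u$ and $|V|\ge1/\delta$. Two given sites of $V$ are both inspected with probability at most $e^{-2u}+\delta$. So the number inspected has mean at most $(e^{-u}+\delta)|V|$, and variance at most
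$$|V|+5\delta|V|^2\le6\delta|V|^2.$$
By Chebyshev's inequality, the inspected fraction exceeds $e^{-u}+\ell^{-5}$ with probability $O(\ell^{-4})$. The probability that this happens at any of the at most $\ell^3$ local rings is $o(1)$.

Suppose it never happens, and $\mathcal G$ holds. Since $1-e^{-u_i}\ge1/(2\ell)$, induction over the rings gives
$$|V|\ge|B|\,e^{-Z_B}(1-2\ell^{-4})^{\ell^3}\ge D^{\beta-cz-o(1)}$$
at all times. By (8), this keeps $|V|$ above $1/\delta$, as the induction requires. By Markov's inequality, whp the bound holds in at least half of the quiet blocks. Therefore whp
$$\rho|U|\ge D^{\beta-c(\kappa+z)-o(1)},$$
which tends to infinity by (8).

**Step Three: the count is undetermined.** Use the random nested pair. Given its size, $S$ is uniform, so the preceding steps apply. Fix $\sigma$ and $\pi$. Each site to be inspected is determined by the letters inspected before it. Hence, given all inspected letters, the letters on $U$ are still i.i.d.

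Reveal also the position of every $O$. Both sketches and $a$ are now determined. The number of $\times$ letters in $U$ is binomial with success probability $\rho/(2-\rho)$, and its mean tends to infinity in probability. Its largest atom is therefore $o(1)$ whp. So no decoder outputs $a/f$ with probability more than $o(1)$. This proves Part 2.

For Part 3, inspect the universe in the order of each permutation, stopping at the first point of $\mathcal S_1$. The winners are independent and uniform on $\mathcal S_1$. If $K\le(1-\varepsilon)n\ln n$, the coupon collector bound shows that the number of points that never win tends to infinity in probability. Given $U$, this number is $\operatorname{Bin}(|U|,\rho)$. Hence $\rho|U|\to\infty$ in probability, and Step Three applies. ∎
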